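# Polyhedral results for on/off event-based models with all activities and a polymatroid constraint on the start events

Claude

*Autonomous unpublished manuscript*

**Abstract**

In on/off formulations of non-preemptive scheduling problems, each activity occupies consecutive events. Nattaf, Horváth, Kis, Artigues and Lopez described the resulting polytope for one activity, and asked for a description for all activities once symmetric assignments are removed. We consider any number of activities, coupled by a rule on how many of them start at each event. We introduce a family of inequalities in the on/off variables and prove that, with nonnegativity, it describes the convex hull if and only if the rule is given by a polymatroid. For such rules we give a polynomial separation algorithm and, under a nondegeneracy assumption, determine all facets. In particular, we obtain the minimal description for $n\ge4$ activities with exactly one start per event. It has $2^{n^2+O(n)}$ inequalities, and separation takes one minimum cut computation. If the end events must be distinct as well, linear optimization is strongly NP-hard.

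*Keywords:* event-based formulations, non-preemption, symmetry breaking, polymatroids, facets, separation

## 1. Introduction

Event-based formulations index their variables by the moments at which a schedule changes. The on/off formulation uses a binary variable $z_{ie}$ to record whether activity $i$ is in process just after event $e$. Koné *et al.* [11] introduced it for resource-constrained project scheduling, where $n$ events suffice to represent the starts of $n$ activities. For the continuous energy-constrained scheduling problem (CECSP), ends must be represented too, and $2n$ events are used [15].

The main theorem of Nattaf *et al.* [15] concerns one row of the matrix $z$. The convex hull of the nonzero binary vectors with consecutive ones is described by nonnegativity, by $\sum_e z_{ie}\ge1$, and by the non-preemptive inequalities

$$z_{i,e_0}-z_{i,e_1}+\dots+z_{i,e_{2\ell}}\le1,\qquad e_0<e_1<\dots<e_{2\ell}.\tag{1}$$

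Their conclusion proposes the problem of finding symmetry-breaking inequalities and a minimal description for all activities together. The symmetry we address is that a schedule has many encodings when an event may carry several starts or ends, or none. Removing it couples the rows of $z$.

**Example 1.** Take four activities and four events, with exactly one start per event, and let

$$\bar z=\begin{pmatrix}0&\frac12&\frac12&0\\0&0&1&1\\ \frac12&1&1&1\\ \frac12&0&0&\frac12\end{pmatrix}.$$

Each row belongs to the polytope of [15], and at each event the increases of the rows add up to at most one. However, every feasible assignment satisfies

$$(1-z_{11}-z_{14})+(z_{23}-z_{22})+(z_{32}-z_{31})\le2.$$

Indeed, each bracket is at most 1, and is positive only if its activity starts at event 2 or 3. At $\bar z$ the left-hand side is $5/2$. By Corollary 1 below, this inequality defines a facet.

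For a single activity much is known. Gröflin and Liebling [8] described the edge sets of subtrees of a tree, which yields (1). Korte, Lovász and Schrader [12] described the vertex sets of subtrees by indegree inequalities. Lee, Leung and Margot [13] used alternating inequalities for minimum up and down times, and Rajan and Takriti [17] gave a compact description with start-up variables.

For several coupled rows, the closest studies give valid inequalities and partial descriptions. Tesch [18] strengthens and compares event-based formulations. Bendotti, Fouilhoux and Rottner [3] study on/off units coupled by a demand. Moura, Yaman and Leus [14] study disjoint connected subgraphs, for which optimization is NP-hard already on paths. Horváth and Kis [9] assign ordered pairs of unit jobs to distinct positions, and obtain a class of facets and a hardness result. We are not aware of an earlier complete description in the on/off variables for activities coupled through their starts.

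This paper gives such a description. As in the polyhedral part of [15], the polytopes involve the binary variables only, without time, resource or precedence constraints.

* Theorem 1 describes the convex hull for any number of activities whose numbers of starts per event form a base of an integer polymatroid. It also shows that our inequalities are complete for no other rule on these numbers. The case of one unrestricted activity is the theorem of [15].
* Theorem 2 lists every facet exactly once, under the nondegeneracy assumption (N) of Section 3.2. For the $n$-event model with one start per event and $n\ge4$, this gives a minimal description of the kind requested in [15]. For the $2n$-event model with $n\ge3$, it gives one for the strongest symmetry-breaking rule on the starts that follows from having one start or end per event.
* Theorem 3 shows that optimization is strongly NP-hard if the latter condition is imposed in full, on both starts and ends.

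Theorems 1 and 2 remain true when intervals of a chain are replaced by subtrees of a rooted tree, and we prove them in that form.

Section 2 defines the polytopes and the inequalities. Section 3 contains the description, the facets and the separation algorithm. Section 4 proves the hardness result.

## 2. On/off assignments and valid inequalities

For a vector $v$ we write $v(S)=\sum_{e\in S}v_e$. Row $i$ of a matrix $z$ is denoted by $z_i$. The bracket $[\cdot]$ is 1 if the enclosed statement holds and 0 otherwise.

### 2.1. Assignments and start rules

Let $\mathcal A=\{1,\dots,n\}$ be the activities and $\mathcal E=\{1,\dots,m\}$ the events. For $J\subseteq\mathcal E$ put $\bar J=\mathcal E\setminus J$. The events form a tree with root 1, in which $e\ne1$ has parent $p(e)$. The scheduling case is the *chain*, $p(e)=e-1$.

A *run* is a nonempty connected set of events. Its *start* is its event nearest to the root. An *exit* of a run is an event outside the run whose parent is in the run. Let $D(e)$ consist of $e$ and its descendants. The run $D(e)$ has start $e$ and no exit. For $e\neq1$, the run $\mathcal E\setminus D(e)$ has start 1 and the single exit $e$.

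An *assignment* is a matrix $z\in\{0,1\}^{\mathcal A\times\mathcal E}$ whose rows are incidence vectors of runs. We denote the start of activity $i$ by $\sigma_i$. The *profile* of $z$, or of $\sigma$, is the vector $b$ with $b_e=|\{i:\sigma_i=e\}|$.

A *start rule* is a nonempty set $\mathcal B$ of vectors $b\in\mathbb Z_+^{\mathcal E}$ with $b(\mathcal E)=n$. An assignment is *feasible* if its profile is in $\mathcal B$. Define

$$Q(\mathcal B)=\operatorname{conv}\{\text{feasible assignments}\},\qquad r(J)=\max_{b\in\mathcal B}b(J).$$

We use the abbreviations

$$x_{i1}=z_{i1},\qquad x_{ie}=z_{ie}-z_{i,p(e)}\quad(e\ne1).$$

This change of coordinates is invertible. Every assignment satisfies

$$x_i(K)=[\sigma_i\in K]-|\{\text{exits of the run of } i\text{ in }K\}|.\tag{2}$$

Hence $x_i(K)\le1$ is valid for every $K\subseteq\mathcal E$. On the chain, these inequalities with $1\in K$ are exactly (1). On a tree they are the indegree inequalities of [12].

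A *rank function* on a finite set $U$ is an integer-valued, nondecreasing, submodular function $\rho$ with $\rho(\emptyset)=0$. Its base polytope is

$$B(\rho)=\{b\in\mathbb R^U: b(S)\le\rho(S)\text{ for all }S\subseteq U,\ b(U)=\rho(U)\}.$$

The rule $\mathcal B$ is *polymatroidal* if $r$ is a rank function and $\mathcal B=B(r)\cap\mathbb Z^{\mathcal E}$. For example, allowing at most $\gamma_e$ starts at event $e$, with $\gamma\in\mathbb Z_+^{\mathcal E}$ and $\gamma(\mathcal E)\ge n$, is a polymatroidal rule with $r(J)=\min\{n,\gamma(J)\}$.

### 2.2. Two symmetry-breaking rules

Both rules are defined on the chain.

*The permutation rule.* In the $n$-event model, sorting the activities by start time gives each of them its own event. Thus $m=n$, $\mathcal B=\{(1,\dots,1)\}$ and $r(J)=|J|$.

*The ballot rule.* In the $2n$-event model nothing is in process after the last event, so $m=2n-1$. The *end* $\tau_i\in\{2,\dots,2n\}$ of activity $i$ is the index following its run. We call an assignment *asymmetric* if the $2n$ numbers $\sigma_i,\tau_i$ are distinct. Every schedule has such an encoding [15, Section 2.1].

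An $n$-set of events is the set of starts of an asymmetric assignment if and only if its $k$th smallest element is at most $2k-1$ for every $k$. For necessity, the $k$th start is preceded by $k-1$ starts and at most $k-1$ ends. For sufficiency, pair the $k$th element of the set with the $k$th element of its complement in $\{1,\dots,2n\}$.

The ballot rule consists of the incidence vectors of these sets. It is therefore the smallest start rule that admits all asymmetric assignments. The sets are the transversals of the family $\{1,\dots,2k-1\}$, $k=1,\dots,n$, that is, the bases of the Catalan matroid [1]. The rule is thus polymatroidal, and the deficiency form of Hall's theorem gives

$$r(J)=\min_{0\le k\le m}\bigl(|J\cap\{1,\dots,k\}|+n-\lceil k/2\rceil\bigr).\tag{3}$$

### 2.3. Hall inequalities

A *triple* $(I,J,K)$ consists of sets $I\subseteq\mathcal A$ and $J\subseteq\mathcal E$, and a set $K_i\subseteq J$ for each $i\notin I$. Its *Hall inequality* is

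$$\sum_{i\in I}\bigl(1-z_i(\bar J)\bigr)+\sum_{i\notin I}x_i(K_i)\le r(J).\tag{4}$$

For $i\in I$, call a run *tight* if all its events other than its start lie in $J$. For $i\notin I$, call a run tight if it starts in $K_i\cup\bar J$ and has no exit in $K_i$.

**Lemma 1.** *Inequality (4) is valid for $Q(\mathcal B)$. A feasible assignment with profile $b$ satisfies it with equality if and only if $b(J)=r(J)$ and the run of every activity is tight.*

*Proof.* The term of activity $i$ in (4) is at most $[\sigma_i\in J]$, with equality exactly when its run is tight. This is immediate for $i\in I$, and follows from (2) for $i\notin I$. These bounds add up to $b(J)\le r(J)$. □

The family (4) contains $z_i(\mathcal E)\ge1$, by taking $I=\{i\}$ and $J=\emptyset$. It contains $x_i(K_i)\le1$, by taking $I=\mathcal A\setminus\{i\}$ and $J=\mathcal E$.

## 3. Polyhedral results and Hall inequalities

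We introduce start variables, as in [11, 17, 18], and eliminate them with a flow feasibility theorem. Obtaining a description by projecting a flow formulation is a classical method; see Balas and Pulleyblank [2]. We use the following known results, all of which are treated in [6]. Here $\rho$ is a rank function on $U$.

* **(P1)** $B(\rho)$ is an integral polytope in $\mathbb R_+^U$, and $\max_{b\in B(\rho)}b(S)=\rho(S)$. Its face $b(J)=\rho(J)$ is the base polytope of the rank function $\rho_J(S)=\rho(S\cap J)+\rho(S\cup J)-\rho(J)$.
* **(P2)** A *separator* is a set $S$ with $\rho(S)+\rho(U\setminus S)=\rho(U)$. The minimal nonempty separators, called *components*, partition $U$. The affine hull of $B(\rho)$ is given by $b(C)=\rho(C)$ for all components $C$.
* **(P3)** (Tomizawa) If every edge of a nonempty polytope in $\mathbb R^U$ is parallel to a difference of two unit vectors, then the function $S\mapsto\max b(S)$ over the polytope is submodular, and the polytope is its base polytope.
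* **(P4)** (Edmonds [4]) The intersection of the base polytopes of two rank functions is integral.
* **(P5)** (Frank [5]) Consider a digraph on $V$ with arc bounds $l\le u$, and a submodular function $g:2^V\to\mathbb R$ with $g(\emptyset)=g(V)=0$. There is an arc vector between $l$ and $u$ whose net inflow into every $X\subseteq V$ is at most $g(X)$ if and only if $l(\text{arcs entering }X)-u(\text{arcs leaving }X)\le g(X)$ for every $X$.

If $\rho(U)=n$, let $\Sigma(\rho)$ be the set of nonnegative $\mathcal A\times U$ matrices with row sums 1 whose vector of column sums is in $B(\rho)$. It is the intersection of the base polytopes of two rank functions on $\mathcal A\times U$: the number of rows met by a set, and the value of $\rho$ on the columns met by it. By (P4), $\Sigma(\rho)$ is integral. Its vertices encode the start vectors $\sigma$ with profile in $B(\rho)$.

**Lemma 2.** *Let $d\in\mathbb R^{\mathcal A}$ satisfy $d(\mathcal A)=\rho(U)$, and let $l\le u$ be $\mathcal A\times U$ matrices. There is a matrix $s$ with $l\le s\le u$, row sums $d$ and column sums in $B(\rho)$ if and only if*

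$$\sum_{i\in I}\bigl(d_i-u_i(U\setminus J)\bigr)+\sum_{i\notin I}l_i(J)\le\rho(J)\qquad\forall I\subseteq\mathcal A,\ J\subseteq U.\tag{5}$$

*Proof.* Apply (P5) to the digraph with all arcs from $\mathcal A$ to $U$, with $g(I\cup J)=\rho(J)-d(I)$. The inflow constraints amount to saying that row $i$ has sum at least $d_i$ and that the columns in $J$ have total at most $\rho(J)$. Since $d(\mathcal A)=\rho(U)$, these are the required conditions on $s$. The cut condition is (5). □

### 3.1. Complete description

Define

$$P(\mathcal B)=\{z\in\mathbb R^{\mathcal A\times\mathcal E}: z\ge0\text{ and }z\text{ satisfies (4) for all triples}\}.$$

**Theorem 1.** *$P(\mathcal B)=Q(\mathcal B)$ if and only if the start rule $\mathcal B$ is polymatroidal.*

*Proof. Sufficiency.* By Lemma 1 we only need to show that every $z\in P(\mathcal B)$ lies in $Q(\mathcal B)$. Put $l_{ie}=\max\{x_{ie},0\}$, $u=z$ and $d_i=1$. Nonnegativity of $z$ gives $l\le u$. Condition (5) for $\rho=r$ is (4) with $K_i=\{e\in J:x_{ie}>0\}$. Hence there is a matrix $s$ with

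$$s\in\Sigma(r),\qquad x_{ie}\le s_{ie}\le z_{ie}\quad\text{for all }i,e.\tag{6}$$

Since $\Sigma(r)$ is integral, there is a random start vector $\sigma$ whose profile is always in $\mathcal B$ and which satisfies $\Pr(\sigma_i=e)=s_{ie}$.

By (6), $s_{i1}=z_{i1}$, and $0\le z_{ie}-s_{ie}\le z_{i,p(e)}$ for $e\ne1$. Choose $q_{ie}\in[0,1]$ with $q_{ie}z_{i,p(e)}=z_{ie}-s_{ie}$. Mark each pair $(i,e)$, $e\ne1$, with probability $q_{ie}$, independently of the other pairs and of $\sigma$.

Define $R_i\subseteq\mathcal E$ from the root downwards: $e\in R_i$ if $e=\sigma_i$, or if $p(e)\in R_i$ and $(i,e)$ is marked. Then $R_i$ is a run with start $\sigma_i$, so these runs form a feasible assignment. The two alternatives exclude each other, and the mark of $(i,e)$ is independent of whether $p(e)\in R_i$. Starting from $\Pr(1\in R_i)=z_{i1}$, induction gives

$$\Pr(e\in R_i)=s_{ie}+q_{ie}z_{i,p(e)}=z_{ie}.$$

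Thus $z\in Q(\mathcal B)$.

*Necessity.* Assume $P(\mathcal B)=Q(\mathcal B)$. Let $z\ge0$ have row sums 1 and column sums in $\operatorname{conv}\mathcal B$. The term of activity $i$ in (4) is at most $z_i(J)$, so $z\in P(\mathcal B)$. Hence $z$ is a convex combination of feasible assignments. Because the row sums are 1, all runs in these assignments are singletons, and their profiles are their column sums. Applying this to binary $z$ shows that $\mathcal B$ contains every integer point of $\operatorname{conv}\mathcal B$.

Consider an edge of $\operatorname{conv}\mathcal B$ with endpoint $b$. Let $b+h$ be the point of $\mathcal B\setminus\{b\}$ on the edge that is nearest to $b$. Split $h=h^+-h^-$ into its positive and negative parts, and put $k=h^+(\mathcal E)=h^-(\mathcal E)$. Suppose that $k\ge2$, and form a matrix $z$ from the following rows:

* $n-k$ unit vectors with sum $b-h^-$;
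* one row $h^+/k$ and one row $h^-/k$;
* $k-2$ rows $(h^++h^-)/(2k)$.

Its row sums are 1 and its column sums are $b+h/2$. Take an assignment with positive weight in a decomposition of $z$. Its profile lies on the edge, so it equals $b+\lambda h$ for some $\lambda$. Its support is contained in that of $z$. The row $h^+/k$ therefore gives an event $e$ with $h_e>0$ and $b_e+\lambda h_e\ge b_e+1$, so $\lambda>0$. The row $h^-/k$ gives an event $f$ with $h_f<0$ and $b_f+\lambda h_f\ge b_f+h_f+1$, so $\lambda<1$. This contradicts the choice of $h$.

Hence $k=1$ for every edge. By (P3), $r$ is submodular and $\operatorname{conv}\mathcal B=B(r)$. Finally, $r$ is integer-valued and nondecreasing because $\mathcal B\subseteq\mathbb Z_+^{\mathcal E}$. □

### 3.2. Facets

In this subsection $\mathcal B$ is polymatroidal, $Q=Q(\mathcal B)$, and we assume:

**(N)** For every event $e$, some edge of the tree avoids $e$, $r(\{e\})\ge1$, and $r(\mathcal E\setminus\{e\})\ge\min\{2,n\}$.

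On the chain, the first condition means $m\ge4$. It is needed even for one activity: for $m=3$, the inequality $z_{i2}\ge0$ follows from (1) and $z_i(\mathcal E)\ge1$. Assumption (N) holds for the permutation rule with $n\ge4$ and for the ballot rule with $n\ge3$.

Put $\delta=1$ if $\{1\}$ is a separator of $r$, and $\delta=0$ otherwise. If $\delta=1$, then (N) implies $n\ge3$, and $Q$ satisfies

$$\sum_{i\in\mathcal A}z_{i1}=r(\{1\}).\tag{7}$$

The single-activity inequalities that we need are

$$z_{ie}\ge0\qquad i\in\mathcal A,\ e\in\mathcal E,\tag{8}$$

$$z_i(\mathcal E)\ge1\qquad i\in\mathcal A,\tag{9}$$

$$x_i(K)\le1\qquad i\in\mathcal A,\ 1\in K\subseteq\mathcal E,\ r(K)\ge\min\{2,n\}.\tag{10}$$

For a triple $(I,J,K)$, put

$$N_i=\begin{cases}\mathcal E&i\in I,\\K_i\cup\bar J&i\notin I,\end{cases}\qquad H_i=\begin{cases}J\setminus\{1\}&i\in I,\\ \bar J\setminus\{1\}&i\notin I.\end{cases}$$

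The set $N_i$ consists of the starts of the tight runs of $i$, as shown by the runs $\{e\}$ for $i\in I$ and $D(e)$ for $i\notin I$. Write $N(L)=\bigcup_{i\in L}N_i$ and $U=N(\mathcal A)$. Let $\rho$ be the restriction of $r_J$ to $U$. Let $\kappa$ be the number of classes in the finest partition of $U$ in which every component of $\rho$ and every set $H_i$ lies within one class.

We call the triple *essential* if the following conditions hold.

* **(C1)** $\emptyset\ne J\ne\mathcal E$, and $r(J\cup\{e\})>r(J)$ for all $e\notin J$.
* **(C2)** $1\in N_i$ for all $i$. If $\delta=1$, then $1\notin J$.
* **(C3)** $H_i\ne\emptyset$ for all $i$.
* **(C4)** $\rho(U)=n$, and $\rho(N(L))>|L|$ whenever $\emptyset\ne L\subsetneq\mathcal A$.
* **(C5)** $\kappa=2+\delta$.

**Theorem 2.** *Let $\mathcal B$ be polymatroidal and assume (N). Then $\dim Q=nm-\delta$. Inequalities (8)–(10) and the Hall inequalities of the essential triples define facets of $Q$, and every facet is defined by exactly one of them.*

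The proof uses three lemmas. The first determines the equations satisfied by a family of start vectors.

**Lemma 3.** *Let $\rho$ be any rank function on a set $U$ with $\rho(U)=n$ and $\rho(\{e\})\ge1$ for all $e$. Let $N_1,\dots,N_n$ be sets with union $U$ such that $\rho(N(L))>|L|$ whenever $\emptyset\ne L\subsetneq\mathcal A$. Let $\mathcal S$ be the set of vectors $\sigma\in N_1\times\dots\times N_n$ with profile in $B(\rho)$.*

*(a) For every $i$ and $e\in N_i$, some $\sigma\in\mathcal S$ has $\sigma_i=e$.*

*(b) A sum $\sum_i w_{i\sigma_i}$ is constant on $\mathcal S$ if and only if there are $\alpha\in\mathbb R^{\mathcal A}$ and $\beta\in\mathbb R^U$, with $\beta$ constant on each component of $\rho$, such that $w_{ie}=\alpha_i+\beta_e$ for all $i$ and $e\in N_i$.*

*Proof.* Call $(i,e)$ allowed if $e\in N_i$. Let $R$ be the face of $\Sigma(\rho)$ on which all other entries vanish. Its vertices encode $\mathcal S$.

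Choose $b$ in the relative interior of $B(\rho)$. By (P1), $b>0$. Dividing each $b_e$ equally among the allowed pairs of column $e$ gives a matrix $s^0$. For small $\varepsilon>0$, the numbers $d_i=(1-\varepsilon s^0_i(U))/(1-\varepsilon)$ are positive, have sum $n$, and satisfy $d(L)\le\rho(N(L))$ for all $L$.

Apply Lemma 2 with $l=0$, and with $u$ equal to $n$ on allowed pairs and 0 elsewhere. If $N(I)\subseteq J$, the left-hand side of (5) is $d(I)\le\rho(J)$. Otherwise it is at most $d(I)-n\le0$. We obtain a matrix $s^1$, and $\varepsilon s^0+(1-\varepsilon)s^1$ belongs to $R$.

This point is positive on all allowed pairs, which proves (a). Its column sums lie in the relative interior of $B(\rho)$. By (P2), the affine hull of $R$ in the space of allowed entries is therefore given by the row equations and by $\sum_i s_i(C)=\rho(C)$ for the components $C$. This proves (b). □

For a nonempty face $F$ of $Q$, let $\operatorname{eq}(F)$ be the space of linear forms $\mu z=\sum_i\mu_iz_i$ that are constant on $F$. Then $\dim F=nm-\dim\operatorname{eq}(F)$. We also write $\mu_iz_i=\sum_e c_{ie}x_{ie}$. By (2), the value of this form on a run is the coefficient $c_{ie}$ at its start minus the coefficients at its exits.

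**Lemma 4.** *We have $\dim Q=nm-\delta$, and (8)–(10) define pairwise distinct facets.*

*Proof.* Fix $i$. Let $F$ be either $Q$ or the face defined by one of (8)–(10) for activity $i$. Let $\mathcal R$ be the set of runs that satisfy this inequality with equality, or the set of all runs if $F=Q$. Let $N_i$ be the set of their starts, which is $\mathcal E$, $\mathcal E\setminus\{e\}$ or $K$. Put $N_j=\mathcal E$ for $j\ne i$.

By (N) and the condition in (10), Lemma 3 applies to the restriction of $r$ to $N(\mathcal A)$. Feasibility depends only on the starts. Hence, in the assignments of $F$, activity $i$ uses every run of $\mathcal R$ and the other activities use all runs. For the same reason, if $\mu\in\operatorname{eq}(F)$, then each $\mu_jz_j$ depends on these assignments only through $\sigma_j$. Denote its value by $w_{j\sigma_j}$.

Suppose $n\ge2$. For $j\ne i$ and $f\ne1$, comparing $\{p(f)\}$ with $\{p(f),f\}$ gives $\mu_{jf}=0$, and so $w_{jf}=0$. The vector $\beta$ of Lemma 3(b) is then constant on $\mathcal E\setminus\{1\}$, and we may take this constant to be zero. It follows that $\mu_{j1}=\beta_1$ for $j\ne i$. If $\delta=0$, the component of 1 contains another event, so $\beta_1=0$. If $\delta=1$, subtract $\beta_1$ times the left-hand side of (7) from $\mu z$.

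For every $n$ we may thus assume that $\mu$ vanishes outside row $i$. Then $\mu_iz_i$ is constant on $\mathcal R$.

* If $F=Q$, the singletons show that $\mu_i$ is a constant vector, and a two-event run shows that it is zero.
* For (8), the singletons other than $\{e\}$ and an edge avoiding $e$ show that $\mu_{if}=0$ for $f\ne e$.
* For (9), the singletons show that $\mu_i$ is a constant vector.
* For (10), the runs $D(f)$ with $f\in K$ show that $c_i$ is constant on $K$. For $f\notin K$, comparing $\mathcal E$ with $\mathcal E\setminus D(f)$ gives $c_{if}=0$.

So $\operatorname{eq}(F)$ is spanned by the left-hand side of the chosen inequality, if any, and by that of (7) if $\delta=1$. In the latter case (7) involves $n\ge3$ rows, so the two forms are independent. This gives the stated dimensions.

For the same reason, no nonzero multiple of (7) is a combination of two single-activity forms. Two of the inequalities can therefore define the same facet only if they are positive multiples of each other. Written with $\le$, the three types have right-hand sides $0$, $-1$ and $1$, and no two distinct inequalities of the same type are proportional. □

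**Lemma 5.** *If a triple satisfies (C1)–(C4), its face $F$ has dimension $nm-\kappa+1$, and every tight run of every activity occurs in an assignment of $F$.*

*Proof.* By Lemma 1 and (P1), the assignments of $F$ are obtained by choosing $\sigma\in N_1\times\dots\times N_n$ with profile in $B(\rho)$, and then any tight runs with these starts. By (N) and (C1), $\rho(\{e\})\ge1$ for all $e\in U$. Together with (C4), this makes Lemma 3 applicable. Part (a) gives the last assertion.

Let $\mu\in\operatorname{eq}(F)$. Two tight runs of an activity with the same start must have the same value.

* Let $i\in I$ and $e\in H_i$. Comparing $\{p(e)\}$ with $\{p(e),e\}$ gives $\mu_{ie}=0$. Conversely, if $\mu_i$ vanishes on $H_i$, every tight run with start $f$ has value $w_{if}:=\mu_{if}$.
* Let $i\notin I$ and $e\notin K_i\cup\{1\}$. The runs $\mathcal E$ and $\mathcal E\setminus D(e)$ are tight by (C2), and comparing them gives $c_{ie}=0$. Conversely, if $c_i$ vanishes outside $K_i\cup\{1\}=N_i\setminus H_i$, every tight run with start $f$ has value $w_{if}:=c_{if}$.

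Thus $\operatorname{eq}(F)$ is isomorphic to the space of arrays $(w_{ie})_{i\in\mathcal A,\,e\in N_i}$ such that each $w_i$ vanishes on $H_i$ and $\sum_iw_{i\sigma_i}$ is constant over the above start vectors.

By Lemma 3(b) and (C3), these are the arrays $w_{ie}=\alpha_i+\beta_e$ in which $\beta$ is constant on each of the $\kappa$ classes and $-\alpha_i$ is the value of $\beta$ on $H_i$. Such an array is zero exactly when $\beta$ is constant on every $N_i$. All the $N_i$ contain 1, so this means that $\beta$ is constant on $U$. Hence $\dim\operatorname{eq}(F)=\kappa-1$. □

*Proof of Theorem 2.* Lemmas 4 and 5 give the dimension and show that all listed inequalities define facets.

*Every facet is listed.* Let $F$ be a facet not defined by (8)–(10). We first claim that none of the equations

$$z_{ie}=0,\qquad z_i(\mathcal E)=1,\qquad x_i(K)=1\quad(K\subseteq\mathcal E)\tag{11}$$

holds throughout $F$. By Lemma 4, only sets $K$ that do not occur in (10) need attention. The equation $x_i(K)=1$ forces $\sigma_i\in K$. If $1\notin K$, it therefore implies $z_{i1}=0$. If $1\in K$ and $r(K)=1<n$, it implies $z_{j1}=0$ for $j\ne i$. This proves the claim.

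By Theorem 1, $F$ is defined by a triple. Every triple defining $F$ has $1\in N_i$ for all $i$, since otherwise $z_{i1}=0$ on $F$. If $\delta=1$ and $1\in J$, then 1 belongs to every $K_i$. Deleting it from $J$ and from every $K_i$ subtracts (7) from (4). We may therefore assume (C2).

Suppose that $e\notin J$ and $r(J\cup\{e\})=r(J)$. Then no activity starts at $e$ in an assignment of $F$. In particular $e\ne1$, by the claim. Moreover $z_{ie}=0$ on $F$ for each $i\in I$, so $I=\emptyset$. We can then add $e$ to $J$ without changing the inequality or affecting (C2). Repeat this as long as possible.

If $J=\emptyset$, then (4) is a sum of inequalities (9). If $J=\mathcal E$, it is a sum of inequalities $x_i(K_i)\le1$. An empty sum defines no facet, and a nonempty one contradicts the claim. So (C1) holds.

If $i\in I$ and $J=\{1\}$, all tight runs of $i$ are singletons. If $i\notin I$ and $\bar J=\{1\}$, all tight runs of $i$ satisfy $x_i(K_i\cup\{1\})=1$. Both cases contradict the claim, so (C3) holds.

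An assignment of $F$ has its profile in $B(r_J)$ and satisfies $\sigma_i\in N_i$. Thus $\rho(N(L))\ge|L|$ for all $L$, and $\rho(U)=n$. Suppose that equality holds for a nonempty $L\subsetneq\mathcal A$. Then no activity $j\notin L$ can start in $N(L)$. Since $1\in N(L)$, we get $z_{j1}=0$ on $F$, a contradiction. So (C4) holds, and Lemma 5 now gives (C5).

*No facet is listed twice.* Let $F$ be the facet of an essential triple. We check that no equation (11) holds throughout $F$, using the fact that all tight runs occur.

For $i\in I$, all singletons are tight, and so is $\{p(e),e\}$ for $e\in H_i$. This excludes the first two equations. The third would require $K=\mathcal E$, and then it fails on the run $\{1\}$. For $i\notin I$, the tight run $\mathcal E$ excludes the first two equations. For $e\in H_i$, both $D(e)$ and $\mathcal E\setminus D(e)$ are tight, so the third would require both $e\in K$ and $e\notin K$. Hence $F$ is none of the facets of Lemma 4.

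It remains to recover the triple from $F$. Put $\mathcal E'=\mathcal E$ if $\delta=0$, and $\mathcal E'=\mathcal E\setminus\{1\}$ if $\delta=1$. The facet determines the coefficients of (4) in the columns of $\mathcal E'$ up to a positive factor, in both the $z$- and the $x$-coordinates. By (C2), $J\subseteq\mathcal E'$. Also $\bar J$ meets $\mathcal E'$. Otherwise $\delta=1$ and $\bar J=\{1\}$, so $I=\mathcal A$ by (C3) and $\kappa\le2$, contrary to (C5).

In the $x$-coordinates the coefficients are $[e\in K_i]$ for $i\notin I$ and $-|D(e)\cap\bar J|$ for $i\in I$. So $I$ is the set of rows with a negative coefficient in $\mathcal E'$, and the other rows determine the sets $K_i$. If $I\ne\emptyset$, the $z$-coefficients of a row in $I$ determine $J$. If $I=\emptyset$, put $K^*=\bigcup_iK_i$. The condition $\rho(U)=n$ says that $r(K^*)=r(J)$. By (C1) and submodularity, $J=\{e:r(K^*\cup\{e\})=r(K^*)\}$. □

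For the permutation rule the list takes a simple form.

**Corollary 1.** *Consider $n\ge4$ activities on a chain of $n$ events, with exactly one start per event. A minimal description of the convex hull consists of the equation $\sum_iz_{i1}=1$ and the following inequalities:*

1. *(8), (9), and (1) except $z_{i1}\le1$;*
2. *$\sum_{i\in L}(z_{ie}-z_{i,e-1})\le1$ for $e\ge2$ and $L\subseteq\mathcal A$ with $|L|\ge2$;*
3. *$\sum_{i\in\mathcal A}z_{ie}\ge1$ for $e\ge2$;*
4. *(4) with $r(J)=|J|$, for $\emptyset\ne I\subsetneq\mathcal A$, $\emptyset\ne J\subsetneq\{2,\dots,n\}$ and sets $K_i\subseteq J$ such that*
$$\Bigl|\bigcup_{i\in L}K_i\Bigr|>|L|+|J|-n\qquad\text{for all nonempty }L\subseteq\mathcal A\setminus I.$$

*The number of facets is $2^{n^2+O(n)}$.*

*Proof.* Here $\delta=1$ and $r_J(S)=|S|$, so (C4) requires $U=\mathcal E$, and all components are singletons. Item 1 is (8)–(10). Consider a triple satisfying (C1)–(C3) with $U=\mathcal E$.

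If $I=\emptyset$, then $\kappa=|J|+2$, so (C5) means $J=\{e\}$. Condition (C4) then says that at least two sets $K_i$ are nonempty. This gives item 2.

If $I=\mathcal A$, then (C4) is automatic and $\kappa=|\bar J|+1$. So (C5) means $\bar J=\{1,e\}$, and using (7) we obtain item 3.

In the remaining case $\kappa=3$, and (C4) is the condition in item 4.

There are at most $2^{n^2+2n}$ triples. For a lower bound, take $I=\{1\}$, $J=\{3,\dots,n\}$, any $K_2\subseteq J$, and any $K_i\subseteq J$ containing $i$ for $i\ge3$. These $2^{(n-2)^2}$ triples all belong to item 4. □

### 3.3. Separation algorithm for the Hall inequalities

**Proposition 1.** *For a polymatroidal rule, separation over $Q(\mathcal B)$ takes polynomial time, given an oracle for $r$. For the permutation and ballot rules it reduces to one minimum cut computation on $O(n)$ nodes, and takes $O(n^3)$ arithmetic operations.*

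*Proof.* Given $z$, first check nonnegativity. Put $l_{ie}=\max\{x_{ie},0\}$ and $a_{ie}=z_{ie}-l_{ie}\ge0$. For fixed $I$ and $J$, the slack of (4) is smallest for $K_i=\{e\in J:x_{ie}>0\}$. It then equals

$$r(J)-\sum_{i\in\mathcal A}l_i(J)+\sum_{i\in I}\bigl(l_i(\mathcal E)-1\bigr)+\sum_{i\in I}\sum_{e\notin J}a_{ie}.\tag{12}$$

Consider the digraph on the disjoint union of $\mathcal A$ and $\mathcal E$, with an arc $(i,e)$ of capacity $a_{ie}$ for each pair. The last term of (12) is the capacity of the arcs leaving $I\cup J$. The two middle terms are sums of node weights. Hence (12) is a submodular function of $I\cup J$ and can be minimized in polynomial time [6]. By Theorem 1, $z\in Q(\mathcal B)$ exactly when the minimum is nonnegative. Otherwise a minimizer gives a most violated Hall inequality.

For the permutation rule, $r(J)$ is also a sum of node weights. A positive weight is represented by an arc to a sink. A negative weight is represented, up to an additive constant, by an arc from a source. So the minimization is a minimum cut problem.

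For the ballot rule, add nodes $v_1,\dots,v_m$, arcs $(v_e,v_{e+1})$ of infinite capacity, and arcs $(e,v_e)$ of capacity 1. Give weight 1 to $v_e$ for odd $e$, and weight 0 otherwise. The source side of a finite cut meets the new nodes in a set $\{v_{k+1},\dots,v_m\}$. They then contribute $|J\cap\{1,\dots,k\}|+n-\lceil k/2\rceil$, whose minimum over $k$ is $r(J)$ by (3). □

The bound $O(n^3)$ is of the same order as applying the quadratic single-activity procedure of [15] to each of the $n$ activities.

## 4. Distinct starts and ends

Let $AQ_n$ be the convex hull of the asymmetric assignments of Section 2.2. It is a linear image of the polytope of two-job chains, over which Horváth and Kis [9] proved optimization to be strongly NP-hard. Hardness does not automatically pass to a linear image, so we give a direct reduction.

**Theorem 3.** *Maximizing a linear function over $AQ_n$ is strongly NP-hard. The same holds if one requires only that the starts be pairwise distinct and the ends be pairwise distinct.*

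*Proof.* We reduce from three-dimensional matching [7]. An instance consists of sets $W_1,W_2,W_3$ of size $q$ and $n$ tuples from $W_1\times W_2\times W_3$. We may assume that each element $w$ lies in $\deg(w)\ge1$ tuples. Create one activity per tuple.

Split $\{1,\dots,2n\}$ into consecutive blocks $E_1,E_2,E_3,E_4$ of sizes $q,q,n-q,n-q$. Identify $E_1$ with $W_1$ and $E_2$ with $W_2$. Partition $E_3$ into groups $G_w$ of size $\deg(w)-1$, for $w\in W_3$. For activity $i=(u,v,w)$, put $S_i=\{u\}\cup G_w$ and $T_i=\{v\}\cup E_4$.

With $x_{i,2n}=-z_{i,2n-1}$, consider the objective

$$\sum_i\bigl(x_i(S_i)-x_i(T_i)\bigr).$$

Its coefficients in $z$ are integers of absolute value at most 2. Its value on an assignment is at most $2n$, with equality exactly when $\sigma_i\in S_i$ and $\tau_i\in T_i$ for all $i$.

Given a perfect three-dimensional matching, let each of its tuples $(u,v,w)$ start at $u$ and end at $v$. Give the other activities distinct starts in their groups and distinct ends in $E_4$. This assignment is asymmetric and has value $2n$.

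Conversely, take an assignment of value $2n$ with distinct starts and distinct ends. Its starts fill $E_1\cup E_3$ and its ends fill $E_2\cup E_4$. The $q$ activities ending in $E_2$ must be those starting in $E_1$, so they cover $W_1$ and $W_2$. For each $w\in W_3$, exactly $\deg(w)-1$ of the tuples containing $w$ start in $G_w$, and the remaining one starts in $E_1$. These $q$ activities therefore cover $W_3$ as well. □

By the theorem of Karp and Papadimitriou [10], unless NP = co-NP, the polytopes $AQ_n$ have no complete description by inequalities of polynomial encoding length for which membership in the description is in NP.

## 5. Conclusion and further research

The single-activity theorem of [15] extends to any number of activities under any polymatroidal start rule, and these are exactly the rules for which the Hall inequalities suffice. Under (N) we have identified all facets. With asymmetry understood as in Section 2.2, the problem proposed in [15] has an explicit solution in the $n$-event model. In the $2n$-event model it has one for the condition that asymmetry imposes on the starts, while an efficiently certifiable description of $AQ_n$ itself would imply NP = co-NP.

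We have not tested the inequalities computationally. The next step would be to compare their separation in a branch-and-cut algorithm with the use of the additional variables in (6). It also remains to find facets of $AQ_n$ that involve starts and ends together.
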